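# Sharp Discovery Boundaries for Hierarchically Classified Hypotheses in a Normal Cascade Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Nandi and Sarkar proposed weighted Benjamini–Hochberg procedures in which the weight of a hypothesis is computed from the groups containing it. We determine how far this approach, and any other, can go in a many-level version of their simulation model. Here $N$ normal statistics with independent noise sit at the leaves of a balanced $b$-ary tree, $b$ is fixed, and a Bernoulli cascade gives about $N^d$ of them mean $\mu$.

For $d<1/2$, data-adaptive weights computed from parent groups have the sharp discovery boundary $\mu^2=2d^{-1}(1-d)^2\log\log N$. For arbitrary procedures the boundary is a constant $\mu_c$. At or below it, no procedure controlling the false discovery rate (FDR) has nontrivial limiting power. Above it, a procedure tuned to the model finds a positive fraction of the signals.

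We find $\mu_c$ exactly for $d$ sufficiently close to $1/2$, and prove that $\mu_c^2\sim\frac{4b\log b}{b-1}\log(1/d)$ as $d\downarrow0$. In this limit, taken after $N\to\infty$, a procedure without tuning parameters finds almost all signals above the boundary. Our procedures control the FDR in finite samples for every configuration of independent p-values.

## 1. Introduction

Large families of hypotheses often come with many nested classifications. Voxels lie in parcels of the brain, which lie in larger regions, and species lie in genera, families and orders. Nandi and Sarkar (2021) turn such classifications into weights for the Benjamini–Hochberg (BH) procedure. Each weight summarizes the composition of the parent groups of a hypothesis. They allow the hierarchy to be refined down to single hypotheses, and their examples suggest that finer hierarchies give better weights.

This raises two questions. How weak can discoverable signals be when the hierarchy is deep? Can weights built from parent groups reach that limit?

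We study both in a cascade where a hypothesis is non-null when Bernoulli effects attached to it and to its parent groups all equal one. With about $N^d$ signals of mean $\mu$, and $d<1/2$, the answers are as follows.

| Procedure | Size of $\mu^2$ needed |
|---|---|
| Data-adaptive hierarchical procedure of Nandi and Sarkar | at least $(2-o(1))(1-d)\log N$ |
| Best data-adaptive weights from parent groups | $(2+o(1))\,d^{-1}(1-d)^2\log\log N$ |
| Best procedure | a constant $\mu_c^2$ |

The existing weights can therefore be improved greatly, but no choice of parent-group weights reaches the true limit.

Section 2 reviews earlier work and specifies the model. Section 3 constructs the procedures, Section 4 states the boundaries, and Section 5 concludes. Proofs are in the Appendix.

## 2. Existing research and our contributions

### 2.1 Group structure in multiple testing

Weights based on group null proportions were developed by Hu, Zhao and Zhou (2010) and Nandi, Sarkar and Chen (2021). Other structure-adaptive methods include those of Li and Barber (2019), Ramdas et al. (2019) and Ignatiadis and Huber (2021). Ignatiadis, Wang and Ramdas (2026) give uniform improvements of adaptive weighted procedures. To our knowledge, this literature contains no discovery boundary for a cascade of growing depth.

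Without structure, the boundary is $\mu^2=2(1-d)\log N$ (Arias-Castro and Chen, 2017). Singh, Nowak and Calderbank (2010) showed that a hierarchy can help greatly in testing the global null, under a different signal model.

### 2.2 Our contribution and the closest results

The closest mathematical work comes from statistical mechanics. For $b=2$, our likelihood ratio is essentially the partition function of the hierarchical pinning model of Derrida, Hakim and Vannimenus (1992) at its annealed critical point. Giacomin, Lacoin and Toninelli (2010a,b) proved three facts about that model:

- Arbitrarily weak disorder shifts the critical point exactly when $d\ge1/2$.
- There is no shift below a second-moment bound.
- Sufficiently strong Gaussian disorder always causes a shift.

Theorem 4(a), the inequality in Theorem 4(b) and the finiteness of $\mu_c$ are testing counterparts of these facts, and we do not claim them as new. We also borrow their fractional-moment iteration and their use of a quadratic form at $d=1/2$. They left open whether the second-moment bound can be improved.

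Our contributions are the sharp boundary for parent-group weights, attainment of $\mu_c$ with finite-sample FDR control, exactness of the second-moment bound for $\mu_c$ near $d=1/2$, and the sharp asymptotics near $d=0$. The gap between the last two rows of the table resembles the gap between census and full reconstruction on trees (Mossel and Peres, 2003).

### 2.3 Preliminaries

Fix $b\ge2$ and $\alpha\in(0,1)$. The $N=b^L$ hypotheses are the leaves of a $b$-ary tree. A node of height $h$ is a group of $b^h$ hypotheses.

**Assumption 1 (Normal cascade).** Fix $d\in(0,1)$, and put $p=b^{d-1}$ and $m=bp=b^d$. The root is *active*. Each child of an active node is active independently with probability $p$, and all other nodes are inactive. The set $A$ of signals consists of the active leaves. Given the cascade, the statistics $X_i\sim N(\mu\mathbf 1\{i\in A\},1)$ are independent, and $P_i=\bar\Phi(X_i)$.

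Write $K=|A|$, so that $\mathbb EK=m^L=N^d$. Let $\mathbb P_0$ denote the global null. Unless stated otherwise, limits are taken as $L\to\infty$. Convergence in probability and "with high probability" refer to $\mathbb P(\cdot\mid K>0)$.

For a rejection set $R$, put $\mathrm{FDP}=|R\setminus A|/\max(|R|,1)$ and $\mathrm{TDP}=|R\cap A|/K$.

**Definition 1.** A procedure is *valid* if its FDR is at most $\alpha$ for every fixed configuration in which the p-values are independent and the null ones are uniform. A sequence of procedures is *powerless* if $|R\cap A|/\max(|R|,K)\to0$ in probability.

A powerless procedure satisfies $\mathrm{TDP}\le\mathrm{FDP}+o_P(1)$. If it is also valid, its average power is at most $\alpha+o(1)$. Rejecting everything with probability $\alpha$, without looking at the data, does as well.

Call a node *live* if it contains a signal. Let $K_j$ count the live nodes of height $j$, and let $\rho_j$ be the probability that an active node of height $j$ is live.

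**Result 1** (Athreya and Ney, 1972, Chapter I). The variables $K/m^L$ have bounded second moments, and $\rho_L$ decreases to a positive limit. Given $K>0$, $K/m^L$ converges in law to a strictly positive variable.

Consequently, for bounded coefficients $a_j$,
$$K^{-1}\sum_j a_jK_j\longrightarrow\sum_{j\ge0}a_j\rho_jm^{-j}\quad\text{in probability}.\tag{2.1}$$
Each term converges by the law of large numbers over the active nodes of height $j$, and $\mathbb EK_j\le m^{L-j}$ controls the tail.

We also use the data-processing bound
$$Q_1(E)\log\{1/Q_0(E)\}\le \mathrm{KL}(Q_1\|Q_0)+\log2.\tag{2.2}$$
Positive constants $c,C$ may change from line to line.

## 3. Proposed testing procedures

### 3.1 Testing after stable selection

Call a selection rule $S(\mathbf P)\subseteq\{1,\dots,N\}$ *stable* if lowering the p-value of a selected hypothesis leaves $S$ unchanged.

**Definition 2 (Two-stage procedure).** For $i\in S$, let $t_i$ be the supremum of the values of $P_i$ in $(0,1]$ at which $i$ is selected, with the other p-values held fixed. Put
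$$Q_i=P_i/t_i,\qquad \beta(x)=\frac{x}{2\log^2(e/x)}.$$
Reject the selected hypotheses with the $r$ smallest $Q_i$, where $r=\max\{j:Q_{(j)}\le\alpha\beta(j/|S|)\}$. Reject none if there is no such $j$.

**Theorem 1.** *The two-stage procedure is valid for every stable selection rule.*

**Note 1.** This combines established ideas: simple selection rules (Benjamini and Bogomolov, 2014), conditional p-values (Heller et al., 2018) and reshaped step-up tests (Blanchard and Roquain, 2008). It does not use Assumption 1.

### 3.2 Selection by pruning

Fix a height $h$, and call its groups *blocks*. Give each block $B$ a score $s_B$ that is a nonincreasing function of its p-values and satisfies $\mathbb E_0e^{s_B}\le1$. A non-root node of height $h+j$ has cost
$$\omega_j=\log b+2\log\frac{j+2}{j+1},\qquad j\ge0.$$
For a set $D$ of blocks, let $\mathrm{cost}(D)$ be the total cost of the non-root nodes that contain a block of $D$. Each node is paid for once, so hypotheses share the cost of their common parents.

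**Definition 3 (Pruned procedure).** Let $\hat D$ be the largest maximizer of
$$V(D)=\sum_{B\in D}(s_B-1)-\mathrm{cost}(D).$$
Apply Definition 2 with $S$ the union of the blocks in $\hat D$. The *default* version takes $h=0$ and $s_i=\sigma(P_i)$, where
$$\sigma(u)=\log\frac{2}{u\log^2(e^2/u)}.$$

The cost is submodular, so the union of two maximizers is a maximizer. One finds $\hat D$ by bottom-up pruning, as in Breiman et al. (1984).

**Lemma 1.**

1. *This selection rule is stable, so the pruned procedure is valid.*
2. *Let $V^\circ$ be the objective for scores $s_B^\circ$, and let $D^\circ$ maximize it over the subsets of some family of blocks. If $s_B\ge s_B^\circ$ on $D^\circ$, then $D^\circ\subseteq\hat D$.*
3. *Under Assumption 1, the number of selected blocks that are not live is at most $\sum_{j\ge1}K_{h+j}/(j+1)+O_P(1)$.*

## 4. Discovery boundaries

Assumption 1 holds throughout this section.

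### 4.1 Weights computed from parent groups

**Definition 4.** A *parent-group procedure* rejects a set $\{i:\psi_i\le c\}$. The cutoff $c$ may depend on all the data. The score $\psi_i\in[0,\infty]$ is a function of the unordered lists of p-values in the groups containing $i$, including $\{i\}$ itself, and in the siblings of those groups.

This class contains weighted BH with weights computed from any counts, null-proportion estimates or density estimates in those groups. The scores may use the true $d$ and $\mu$.

**Theorem 2.** *Let $d<1/2$, $\Gamma=2(1-d)^2/d$ and $\varepsilon\in(0,1)$.*

*(a) If $\mu^2\le(1-\varepsilon)\Gamma\log\log N$, every parent-group procedure is powerless.*

*(b) If $\mu^2\ge(1+\varepsilon)\Gamma\log\log N$, a valid parent-group procedure, tuned to $d$ and $\varepsilon$, has $\mathrm{TDP}\to1$ in probability.*

**Note 2.** The data-adaptive procedure of Nandi and Sarkar needs much stronger signals. On a balanced tree, their recursion, followed along the groups containing $i$, reduces to Storey's estimate of the null proportion in the smallest group. With smallest groups of size at most $b$, any two weights differ by a factor of at most $b+1$.

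Suppose $\mu^2\le2r\log N$ with $r<r'<1-d$. Only $o_P(K)$ signals have $P_i\le N^{-r'}$. Rejecting any larger p-value entails rejecting all those below $N^{-r'}/(b+1)$, whose number is of order $N^{1-r'}\gg N^d$. The procedure is therefore powerless.

### 4.2 Arbitrary procedures

The likelihood ratio for a node being active rather than inactive satisfies
$$\Lambda_i=e^{\mu X_i-\mu^2/2},\qquad \Lambda_v=\prod_{w\text{ child of }v}(1-p+p\Lambda_w).\tag{4.1}$$
Let $\Delta_l=\mathbb E\log\Lambda_{\rm root}$ in the model of height $l$. This is its divergence from the global null.

Bound each factor below by $p\Lambda_w$ if $w$ is active, and by $1-p$ otherwise. This gives $\Delta_{l+1}\ge m\Delta_l-b\log2$. With $\Delta^*=b\log2/(m-1)$, it follows that
$$\text{either }\ \Delta_l\le\Delta^*\text{ for all }l,\quad\text{or}\quad\Delta_l\to\infty.\tag{4.2}$$
Each $\Delta_l$ is continuous in $\mu$. It is also nondecreasing, because rescaling the data and adding noise lowers $\mu$. Since $\Delta_0=\mu^2/2$, the first alternative holds exactly on a bounded interval $[0,\mu_c]$, where $\mu_c=\mu_c(b,d)$.

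**Theorem 3.** *Fix $\mu$.*

*(a) If $\mu\le\mu_c$, every procedure is powerless.*

*(b) If $\mu>\mu_c$, there are a constant $c>0$ and a pruned procedure, tuned to $d$ and $\mu$, such that $\mathrm{TDP}\ge c$ with high probability.*

### 4.3 The value of the boundary

For $d<1/2$, let $\chi_*$ be the unique positive solution of $1+\chi=(1+p^2\chi)^b$.

**Theorem 4.** *(a) If $d\ge1/2$, then $\mu_c=0$.*

*(b) If $d<1/2$, then $\mu_c^2\ge\log(1+\chi_*)$. There is $d_0(b)<1/2$ such that equality holds for all $d\in(d_0,1/2)$.*

For a binary hierarchy, the exact value on this interval is $\mu_c^2=2\log(4^{1-d}-1)$. This expression stays bounded as $d\downarrow0$, so the next theorem shows that it fails for small $d$. Put
$$\kappa=\frac{2b}{b-1},\qquad H=\kappa\log b\,\log(1/d).$$

**Theorem 5.** *For each $\varepsilon\in(0,1)$, the following hold for all sufficiently small fixed $d$ and fixed $\mu$.*

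*(a) If $\mu^2\le2(1-\varepsilon)H$, every procedure is powerless.*

*(b) If $\mu^2\ge2(1+\varepsilon)H$, the default pruned procedure has $\mathrm{TDP}\ge1-\varepsilon$ with high probability.*

*Moreover, $\mu_c^2\sim2H$ as $d\downarrow0$.*

## 5. Conclusion

In the normal cascade, a deep hierarchy makes polynomially sparse signals discoverable at a strength that does not grow with $N$. For $d<1/2$, the compositions of the parent groups do not carry enough information to achieve this. A procedure must also use how the small p-values are arranged inside those groups.

Several questions remain. We have no explicit value for $d_0$ and no formula for $\mu_c$ at intermediate $d$. The fraction in Theorem 3(b) may be small and is not claimed to be optimal. Overlapping groups, crossed classifications and dependent noise are not covered.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Fix a true null $i$ and condition on the other p-values. If $i$ can be selected, then by stability it is selected exactly when $P_i<t_i$, up to a null event. On that event, $|S|$ equals a constant $n_i$ and $Q_i$ is uniform.

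Rejection of $i$ implies $|R|/n_i\ge\beta^{-1}(Q_i/\alpha)$. Hence the conditional mean of $\mathbf 1\{i\in R\}/|R|$ is at most
$$\frac{t_i}{n_i}\int_0^{\alpha/2}\frac{du}{\beta^{-1}(u/\alpha)}=\frac{\alpha t_i}{n_i}\int_0^1\frac{d\beta(x)}x=\frac{\alpha t_i}{n_i}.$$
This is $\alpha$ times the conditional mean of $\mathbf 1\{i\in S\}/|S|$. Summing over the true nulls gives $\mathrm{FDR}\le\alpha$. ∎

### A.2 Proof of Lemma 1

*Part 1.* Raising $s_B$ adds the same amount to all sets containing $B$. If $B\in\hat D$, then $\hat D$ remains a maximizer and no new maximizer appears.

*Part 2.* By submodularity of the cost,
$$V(\hat D\cup D^\circ)-V(\hat D)\ge V(D^\circ)-V(\hat D\cap D^\circ)\ge V^\circ(D^\circ)-V^\circ(\hat D\cap D^\circ)\ge0.$$
Thus $\hat D\cup D^\circ$ is a maximizer, and so equals $\hat D$.

*Part 3.* Let $\mathcal A$ be the set of live blocks and put $D'=\hat D\setminus\mathcal A$. From $V(\hat D)\ge V(\hat D\cap\mathcal A)$ and submodularity,
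$$|D'|\le\sum_{B\in D'}s_B-\{\mathrm{cost}(\mathcal A\cup D')-\mathrm{cost}(\mathcal A)\}.\tag{A.1}$$

For a node of height $h+j$, let $u_j$ be the sum of $\exp(-\text{cost incurred strictly below the node})$ over all nonempty sets of its blocks. Then $u_0=1$ and $1+u_{j+1}=(1+e^{-\omega_j}u_j)^b$. Induction gives $u_j\le1/(j+1)$, because
$$be^{-\omega_j}u_j\le\frac{j+1}{(j+2)^2}\le\frac1{j+3}\le\log\Big(1+\frac1{j+2}\Big).$$
Exponentiate the right side of (A.1), sum over all sets of non-live blocks, and take expectations given $A$. The sum factorizes over non-live nodes with live parents. Therefore
$$\mathbb E(e^{|D'|}\mid A)\le\prod_{j\ge1}(1+u_j)^{K_{h+j}},$$
and Markov's inequality finishes the proof. ∎

### A.3 Proof of Theorem 2

Since $\log\log N\sim\log L$, we may use $\log L$ in both statements.

**Part (a).** Choose $\theta\in(d/(1-d),1)$ close enough to the left endpoint that
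$$M:=\mathbb E(\Lambda_i^\theta\mid i\in A)=e^{\theta(1+\theta)\mu^2/2}=o(L).$$
This is possible because $\theta(1+\theta)/2=1/\Gamma$ at that endpoint. Also, $q:=m^{1+\theta}b^{-\theta}<1$.

*Information in one unordered list.* Suppose a group of size $n$ contains $k$ signals. The law of its unordered list is unchanged if the signal set $G$ is a uniform $k$-subset. Let $G'$ be an independent copy of $G$. Jensen's inequality over the null coordinates bounds the divergence of the list from the null by
$$\mathbb E\log\mathbb E_{G'}\prod_{i\in G\cap G'}\Lambda_i\le\mathbb E\log\prod_{i\in G}\Big(1+\frac kn\Lambda_i\Big)\le\frac{Mk^{1+\theta}}{\theta n^\theta}.$$
We used $\mathbb P(D\subseteq G')\le(k/n)^{|D|}$ and $\log(1+x)\le x^\theta/\theta$. By Result 1, this bound has mean at most $CMq^h$ for an active group of height $h$.

*Information available to one score.* Choose $\gamma\in(0,1)$ with $m^\gamma q^{1-\gamma}<1$, and put $J=\lfloor\gamma L\rfloor$. Call the groups of height $L-J$ *sectors*. Let $\mathcal F$ record the unordered list of each sector.

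Partition the hypotheses into $\{i\}$, the $b-1$ siblings of its group at each height $h<L-J$, and the other sectors. The unordered lists of these cells determine both $\mathcal F$ and $\psi_i$. Given $i\in A$, the expected number of active sectors is at most $Cm^J$. By convexity, the divergence of all these lists, given $i\in A$, from their null law is at most
$$CM\Big(\sum_{h\ge0}q^h+m^Jq^{L-J}\Big)=o(L).\tag{A.2}$$

*A reference cutoff.* Choose an $\mathcal F$-measurable quantile $c_0$ such that
$$\sum_i\mathbb P_0(\psi_i<c_0\mid\mathcal F)\le N^{1-\gamma/2}\le\sum_i\mathbb P_0(\psi_i\le c_0\mid\mathcal F).$$
For a uniformly random index $i$, the event $\{\psi_i<c_0\}$ has null probability at most $N^{-\gamma/2}$. By (2.2) and (A.2), its probability given $i\in A$ tends to zero. Hence only $o_P(K)$ signals have $\psi_i<c_0$.

Now condition on $\mathcal F$ and on which sectors are active. The inactive sectors are independently and uniformly shuffled, just as under $\mathbb P_0(\cdot\mid\mathcal F)$. Each score depends only on $\mathcal F$ and on the arrangement in its own sector. The active sectors have expected total size $Np^J=o(N^{1-\gamma/2})$, since $d<1/2$.

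The number of indices in inactive sectors with $\psi_i\le c_0$ therefore has conditional mean at least $(1-o_P(1))N^{1-\gamma/2}$. Its conditional variance is at most $bN^{1-\gamma}$ times that mean. With high probability it exceeds $N^{1-\gamma/2}/2\gg N^d$.

Thus $|R\cap A|/K=o_P(1)$ on $\{c<c_0\}$, and $K/|R|=o_P(1)$ on $\{c\ge c_0\}$. This proves (a).

**Part (b).** Put
$$\nu^2=(1+\varepsilon)\Gamma\log L\le\mu^2,\qquad\tau=\frac{\nu}{1-d},\qquad n_*=\exp\Big\{\frac{(1+d)\nu^2}{2(1-d)^2}\Big\}.$$
Both $n_*\bar\Phi(\tau)$ and $n_*^d\bar\Phi(\tau-\nu)$ equal $L^{1+\varepsilon+o(1)}$. Let $n_1$ and $n_2$ be the largest powers of $b$ not exceeding $n_*L^{-\varepsilon/2}$ and $e^{\nu^2/8}$, respectively. For large $L$, $n_2<n_1<N$.

A group of size $n_1$ *passes* if at least $L^{1+2\varepsilon/3}$ of its statistics exceed $\tau$. A group of size $n_2$ passes if at least $\nu$ of its statistics exceed $\nu$. Select $i$ if both of its groups pass. This rule is stable, so Definition 2 gives a valid procedure. It is a parent-group procedure, with $\psi_i=Q_i$ on $S$ and $\psi_i=\infty$ elsewhere.

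A signal-free group of size $n_1$ has expected count $L^{1+\varepsilon/2+o(1)}$. By Chernoff's bound it passes with probability $o(1/N)$. A signal-free group of size $n_2$ passes with probability at most $(n_2e^{-\nu^2/2})^\nu=o(1/n_1)$. There are at most $K$ live groups of each size, so $|S|\le2n_2K$ with high probability.

Given $i\in A$, the number of signals in its group of size $n$ has the size-biased law. It is therefore below $xn^d$ with probability at most $x$. Take $x=1/\log L$. Outside an event of vanishing probability, the two counts then have conditional means at least $L^{1+3\varepsilon/4}$ and $n_2^d/(2\log L)\gg\nu$.

So, with probability tending to one given $i\in A$, both groups pass even without $i$, which gives $t_i=1$, and also $X_i\ge3\nu/4$. Hence $(1-o_P(1))K$ signals have
$$Q_i\le e^{-9\nu^2/32}\le\alpha\beta\{1/(4n_2)\}.$$
With high probability all of them are rejected. ∎

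### A.4 Proof of Theorem 3

**Part (a).** At every height, $\mathbb E\log^-\Lambda=\mathbb E_0(\Lambda\log^-\Lambda)\le1$. Hence $\mathbb P(\Lambda>M)\le(\Delta^*+1)/\log M$ for $M>1$.

Let $v$ be the group of height $h$ containing $i$. Symmetry and Cauchy–Schwarz give
$$\mathbb P(\Lambda_v>M\mid i\in A)=\mathbb E\big[Km^{-h}\mathbf 1\{\Lambda>M\}\big]\le C/\sqrt{\log M},$$
where the middle expression refers to the model of height $h$.

The posterior probability that $i$ is a signal is
$$\pi_i=\prod_{v\ni i,\ v\ne\mathrm{root}}\frac{p\Lambda_v}{1-p+p\Lambda_v}.$$
Given $i\in A$, with probability at least $1-2C/\sqrt{\log M}$, at least half of its $L$ factors are at most $pM/(1-p+pM)<1$. Letting $L\to\infty$ and then $M\to\infty$ shows that $\mathbb P(\pi_i>\eta\mid i\in A)\to0$ for every $\eta>0$.

For any procedure and any fixed $x$,
$$\mathbb E\big[|R\cap A|\mathbf 1\{|R|\le xm^L\}\big]\le\eta xm^L+m^L\,\mathbb P(\pi_i>\eta\mid i\in A).$$
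As $\eta$ is arbitrary, the left side is $o(m^L)$. When $|R|>xm^L$, we have $|R\cap A|/|R|\le K/(xm^L)$. Let $x\to\infty$ and apply Result 1.

**Part (b).** Use $s_B=\log\Lambda_B$ at a height $h\ge1$ to be chosen. In each live block designate the first signal $i$. Let $s_B^\circ$ be the score after $P_i$ is replaced by $1$, that is, after $\Lambda_i$ is replaced by $0$. By (4.1),
$$0\le s_B-s_B^\circ\le\log\{1+p\Lambda_i/(1-p)\}.$$
Since $\mathbb E_0s_B\le0$, we have $\mathbb E(s_B\mid B\text{ live})\ge\Delta_h$. Thus $\mathbb E(s_B^\circ\mid B\text{ live})\to\infty$ as $h\to\infty$.

By (2.1), the limit of $\mathrm{cost}(\mathcal A)/|\mathcal A|$ is at most $m\log(4b)/(m-1)$, whatever $h$ is. Fix $h$ large enough that $V^\circ(\mathcal A)\ge|\mathcal A|$ with high probability. The largest maximizer $D^\circ$ of $V^\circ$ among subsets of $\mathcal A$ then satisfies
$$|\mathcal A|\le\sum_{B\in D^\circ}s_B^\circ\le|D^\circ|^{1/2}\Big(\sum_{B\in\mathcal A}(s_B^\circ)^2\Big)^{1/2}.$$
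The law of large numbers gives $|D^\circ|\ge c|\mathcal A|$. Lemma 1(3) and (2.1) give $|\hat D|\le C|\mathcal A|$. So for some $c_1>0$, with high probability, $|D^\circ|\ge c_1\max(|S|,K)$.

By Lemma 1(2), the designated signals in $D^\circ$ have $t_i=1$. Given $A$ and the scores $s_B^\circ$, their p-values are independent with distribution function $F(u)=\bar\Phi(\bar\Phi^{-1}(u)-\mu)$. As $u\downarrow0$,
$$F(u)/u=\exp\{(\mu+o(1))\sqrt{2\log(1/u)}\}.$$
We can therefore fix $u>0$ with $u\le\alpha\beta(c_1F(u)/2)$. With high probability at least $F(u)|D^\circ|/2$ designated signals have $Q_i\le u$, and all of these are rejected. Hence $\mathrm{TDP}\ge c_1F(u)/2$. ∎

### A.5 Proof of Theorem 4

Consider an auxiliary *sign model*. Given the cascade, the leaves show independent signs $Y_i=\pm1$, with mean $a>0$ if active and $0$ otherwise. Let $\tilde\Delta_l(p,a)$ be its divergence from the global null at height $l$.

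**Lemma 2.** *If $d\ge1/2$, then $\tilde\Delta_l(p,a)\to\infty$.*

*Proof.* It suffices to find statistics that tend to zero in probability under the null, but have a fixed positive mean and bounded second moments under the cascade. By Cauchy–Schwarz they exceed half that mean with probability bounded below, and (2.2) applies. For $d>1/2$, use $m^{-l}\sum_iY_i$.

For $d=1/2$, put $T_v=b^{-h/2}\sum_{i\in v}Y_i$ at height $h$. Let $U_v=T_{v'}T_{v''}$, where $v',v''$ are the first two children of $v$. If $v$ is inactive, $U_v$ has mean $0$ and variance $1$. If $v$ is active, $U_v$ has mean $p^2a^2$ and, by Result 1, a uniformly bounded second moment.

Conditioning on the active nodes of height $h$ shows that
$$G_h=b^{-(l-h)/2}\sum_{v\text{ of height }h}U_v$$
also has mean $p^2a^2$ and a uniformly bounded second moment. The same then holds for $l^{-1}\sum_{h=1}^lG_h$. Under the null the $G_h$ are orthonormal, since they involve disjoint sets of products $Y_iY_j$. Their average has null variance $1/l$. ∎

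**Part (a).** Apply Lemma 2 to the signs of the $X_i$ and use data processing.

**Part (b).** Let $\chi_l$ and $\xi_l$ be the second and third central moments of $\Lambda$ under $\mathbb P_0$ at height $l$. Then $\chi_0=e^{\mu^2}-1$, $\xi_0=3\chi_0^2+\chi_0^3$, and
$$\chi_{l+1}=(1+p^2\chi_l)^b-1,\qquad \xi_{l+1}=(1+3p^2\chi_l+p^3\xi_l)^b-1-3\chi_{l+1}.$$
If $\chi_0\le\chi_*$, then $\Delta_l\le\log(1+\chi_l)\le\log(1+\chi_*)$ for all $l$. This proves the inequality.

For the converse, observe that $\xi_l\le\chi_l\le1$ implies $\xi_{l+1}\le b^{-1/2}\chi_l+C\chi_l^2$, where $C$ depends only on $b$. Fix $\eta\in(0,1/4]$ with $C\eta\le1-b^{-1/2}$. For $d$ close to $1/2$ we have $\chi_*<\eta$.

Take any $\chi_0\in(\chi_*,\eta]$. Then $\chi_l$ increases to infinity. Let $h$ be the first height with $\chi_h>\eta$. Induction gives $\xi_h\le\chi_h$.

At that height, $Y=\Lambda-1\ge-1$ satisfies $|Y|^3\le Y^3+2Y^2$. Therefore
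$$\chi_h^2\le\mathbb E_0|Y|\;\mathbb E_0|Y|^3\le3\chi_h\,\mathbb E_0|Y|.$$
So the total variation distance $t$ between an active and an inactive group of height $h$ is at least $a:=\eta/6$.

For each group $B$ of that height, draw a sign with conditional mean
$$(a/t)\big(\mathbf 1\{\Lambda_B>1\}-\mathbb P_0(\Lambda_B>1)\big).$$
These signs follow the sign model with parameter $a$. Hence $\Delta_{h+l}\ge\tilde\Delta_l(p,a)$.

By Lemma 2, some $l$ satisfies $\tilde\Delta_l(p,a)>\Delta^*$ at $p=b^{-1/2}$. Both sides are continuous in $p$, so this persists on a neighborhood that depends only on $b$. There, (4.2) gives $\mu>\mu_c$. Letting $\chi_0\downarrow\chi_*$ proves equality. ∎

### A.6 Proof of Theorem 5

In this subsection, deterministic $o(1)$ terms refer to $d\downarrow0$, and constants do not depend on $d$.

**Survival probabilities.** Put $\phi(x)=1-(1-px)^b$, so that $\rho_{l+1}=\phi(\rho_l)$. Taylor expansion gives
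$$m/\phi(x)=1/x+1/\kappa+O(x+d).\tag{A.3}$$
The cascade dies out at $d=0$. By continuity and monotonicity, $\rho_l\to0$ when $l\to\infty$ and $d\to0$ together. Multiplying (A.3) at $x=\rho_j$ by $m^j$ and summing gives, in that joint limit,
$$\rho_lm^{-l}\sim\kappa(m-1)/(m^l-1).$$
Consequently, for small $d$,
$$\rho_lm^{-l}\le\frac C{l+1},\qquad\sum_{l\ge0}\rho_lm^{-l}\sim\kappa\log(1/d).\tag{A.4}$$

The main step concerns a recursion of the type studied by Derrida and Retaux (2014). Give the active leaves independent copies of a variable $Z_0\ge0$. For an active node put
$$Z_v=\sum_{w\text{ active child of }v}g(Z_w),\qquad g(z)=\log(1-p+pe^z).$$
Write $Z_l$ for the value at height $l$. It is zero unless the node is live. Note that $(z-\log b)_+\le g(z)\le z$, and that $z-g(z)$ increases to $\log(1/p)$.

**Lemma 3.** *Fix $\delta\in(0,1)$. For all sufficiently small $d$, if $\mathbb EZ_0\le(1-\delta)H$ and $\mathbb Ee^{Z_0/H}\le3$, then $\mathbb EZ_l\to0$ as $l\to\infty$.*

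*Proof.* Put $\ell=\lfloor d^{-1+\delta/2}\rfloor$, $\ell'=\lfloor d^{-1+3\delta/4}\rfloor$ and $z_l=m^{-l}\mathbb EZ_l$. Then $m^\ell=1+o(1)$, and
$$0\le z_l-z_{l+1}=m^{-l}\mathbb E\{Z_l-g(Z_l)\}\le C/(l+1).\tag{A.5}$$

*Step 1: a probability bound.* We have $\mathbb EZ_{l+1}^2\le m\mathbb EZ_l^2+m^2(\mathbb EZ_l)^2$. By (A.5), $z_j\le z_l+C\log\{el/(j+1)\}$ for $j<l$. So for $H^2\le l\le\ell$,
$$\mathbb EZ_l^2\le C\Big(H^2+\sum_{j<l}z_j^2\Big)\le Cl(1+z_l^2).$$
The Paley–Zygmund inequality, applied given that the node is live, and (A.4) yield
$$\mathbb P(Z_l\ge clz_l)\ge\frac{cz_l^2}{l(1+z_l^2)}.\tag{A.6}$$

*Step 2: $z_\ell=o(1)$.* Let $M=\lceil H^{1/3}\rceil$. Suppose that $H^3\le n\le\ell$ and $z_n\ge M^2$. At height $l=\lceil n/M\rceil$, (A.6) gives $\mathbb P(Z_l\ge cM^2l)\ge c/l$.

A single active descendant with such a value forces $Z_n\ge cM^2l-n\log b\ge n$. The probability of having one is at least the $(n-l)$th iterate of $\phi$ at $c/l$. All intermediate iterates are $o(1)$. By (A.3), the reciprocal of the last one is at most
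$$l/c+(1+o(1))n/\kappa=(1+o(1))n/\kappa.$$
Hence, uniformly over such $n$,
$$z_n-z_{n+1}\ge(1-o(1))\,\kappa\log b/n.$$
If $z_{\ell'}\ge M^2$, summing over $H^3\le n<\ell'$ gives $z_0\ge(1-3\delta/4-o(1))H$, contrary to assumption. Thus $z_{\ell'}<M^2$.

If $z_\ell\ge\eta$ for a fixed $\eta>0$, then (A.5) and (A.6) give $z_n-z_{n+1}\ge c_\eta/n$ for $\ell'\le n<\ell$. These decrements sum to at least a constant multiple of $\log(1/d)\gg M^2$, which is impossible for small $d$. So $z_\ell=o(1)$.

*Step 3: an exponential moment.* Put $\theta=d^{1-\delta/4}$, so that $d=o(\theta)$ and $\theta\ell H^2=o(1)$. Let $y_l=\mathbb Ee^{\theta Z_l}-1$ and $r_l=y_l-\theta\mathbb EZ_l$. Initially $y_0\le2\theta H$ and $r_0\le3\theta^2H^2$.

The recursion gives $1+y_{l+1}=\{1+p(\mathbb Ee^{\theta g(Z_l)}-1)\}^b$. Since $0\le g(z)\le z$, as long as $y_l\le1$ we have
$$y_{l+1}\le my_l+Cy_l^2,\qquad r_{l+1}\le mr_l+Cy_l^2.$$
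It follows that $y_l\le4\theta H$ for $l\le\ell$, and that $r_\ell\le C\ell\theta^2H^2=o(\theta)$. Step 2 now gives $y_\ell=o(\theta)$. For any fixed $T>0$, the first recursion then gives $y_n=o(\theta)$ at $n=\lceil T/\theta\rceil$.

*Step 4: contraction.* Put $f_l=\mathbb E(e^{Z_l}-1)^\theta$. By (A.4),
$$f_n\le\rho_n+y_n\le C\theta/T+o(\theta).$$
Expand the product $e^{Z_v}=\prod_w\{1+p(e^{Z_w}-1)\}$ over active children, and use subadditivity of $x^\theta$. For $f_l\le1$ this gives
$$f_{l+1}\le(1+p^{1+\theta}f_l)^b-1\le f_l(1-c\theta+Cf_l),$$
because $bp^{1+\theta}=b^{d-\theta(1-d)}$. Choose $T$ large and then $d$ small, so that $Cf_n\le c\theta/2$. Then $f_l\to0$, and $\mathbb EZ_l\le f_l/\theta\to0$. ∎

**Part (a).** Give each signal the value $\log^+\Lambda_i$. Since $\log\Lambda_i\sim N(\mu^2/2,\mu^2)$, Lemma 3 applies with $\delta=\varepsilon/2$ for small $d$.

Condition on the cascade and on the signal statistics. Inactive children contribute factors of conditional mean one to (4.1). By induction, the conditional mean of $\Lambda_v$ is at most $e^{Z_v}$ for active $v$. Jensen's inequality gives $\Delta_l\le\mathbb EZ_l\to0$. Thus $\mu\le\mu_c$, and Theorem 3(a) applies.

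**Part (b).** Fix a small $\delta>0$. For small $d$, (2.1), (A.4) and Lemma 1(3) show that, with high probability,
$$\mathrm{cost}(A)\le(1+\delta)HK,\qquad|S|\le C_0K,\tag{A.7}$$
where $C_0\ge1$ depends only on $b$.

Next apply Lemma 3 to the constant $Z_0=(1-\delta)H$. Since $g(z)\ge(z-\log b)_+$ and $\omega_j\ge\log b$, induction up the tree gives
$$\max_{D\subseteq A}\{(1-\delta)H|D|-\mathrm{cost}(D)\}\le Z_{\rm root}=o_P(1).\tag{A.8}$$

Put $u_0=\alpha\beta\{1/(2C_0)\}$ and $s_i^\circ=\sigma(\min\{1,P_i/u_0\})\le s_i$. Let $D^\circ$ maximize $V^\circ$ over subsets of $A$. Since $\sigma(1)<1$, each member of $D^\circ$ has $P_i<u_0$. By Lemma 1(2), it remains selected when $P_i$ is raised to $P_i/u_0$. Hence $Q_i\le u_0$ on $D^\circ$. Under (A.7), all of $D^\circ$ is rejected whenever $|D^\circ|\ge K/2$.

It remains to bound $y=1-|D^\circ|/K$. The estimate $-\log\bar\Phi(x)=x_+^2/2+O(\log(2+|x|))$ gives
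$$\mathbb E\big(|s_i^\circ-1-\mu^2/2|\ \big|\ i\in A\big)\le C\mu.$$
The inequality $V^\circ(D^\circ)\ge V^\circ(A)$ says that
$$\sum_{i\in A\setminus D^\circ}(s_i^\circ-1)\le\mathrm{cost}(A)-\mathrm{cost}(D^\circ).$$
Divide by $K$, and use the law of large numbers, (A.7) and (A.8). We obtain
$$y\mu^2/2-C\mu\le(2\delta+y)H+o_P(1).$$
As $\mu^2/2\ge(1+\varepsilon)H$, this implies $y\le2\delta/\varepsilon+C_\varepsilon/\mu+o_P(1)$. Choose $\delta$ small and then $d$ small, so that $y<\min(\varepsilon,1/2)$ with high probability. This proves (b).

Finally, take $\varepsilon<1-\alpha$. The valid procedure in (b) is then not powerless, so $\mu_c^2\le2(1+\varepsilon)H$ by Theorem 3(a). The proof of (a) gives $\mu_c^2\ge2(1-\varepsilon)H$. Hence $\mu_c^2\sim2H$. ∎
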